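# The Worst-Case Price of Sharing Nodes in Equal-Weight Approximation of Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions represented by integrals of a continuous kernel against a common density are approximated in the supremum norm by equal-weight signed sums of $n$ kernel units. Suppose that, for every density and every $n$, each scalar function can be approximated within $n^{-\alpha}$ using nodes in the support of the density. It is shown that $k$ components can then share their nodes, at the price of a factor of order $1$ if $\alpha<1/2$, $\ln k$ if $\alpha=1/2$, $k^{\alpha-1/2}$ if $1/2<\alpha<1$, and $2^k$ if $\alpha=1$. For each $\alpha\in(0,1]$, a single kernel on the unit interval is constructed that attains this order for every $k$ and all sufficiently large $n$. For $\alpha>1/2$ it is positive semidefinite. In particular, for a positive-semidefinite kernel and small errors $\delta$, this scheme may need order $2^k/\delta$ shared nodes, although order $k/\delta$ nodes suffice when the components are treated separately.

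## 1. Introduction

A function of the form $f(x)=\int_XK(x,t)\lambda(t)\,dt$ can be approximated uniformly by sampling its integral representation. The approximant is a signed, equal-weight sum of $n$ units $K(\cdot,t_i)$, whose parameters $t_i$ we call *nodes*. Barron [1] and Girosi [2] obtained errors of order $n^{-1/2}$ in this way using VC theory, and Gnecco and Sanguineti [3] did so using the Rademacher complexity $\mathcal R_n$.

In [4], the latter authors approximated the $k$ components of a vector-valued function with the same nodes, allowing only the signs to depend on the component. For a kernel bounded by one, their estimate has order $(\mathcal R_n+1+\sqrt{\ln k})/\sqrt n$. For Mercer kernels, they concluded that the resulting number of nodes improves on the one given by $k$ separate scalar estimates.

That conclusion compares two upper bounds. Discrepancy methods give scalar rates faster than $n^{-1/2}$ for many kernels (see, e.g., [5–7]), so it does not settle how much the *best achievable* error can grow when nodes are shared. Related later results concern other schemes. Multi-output networks with real output weights are approximated in $\mathcal L_2$ in [8], and the sparsification of zonoids [9, 10] allows the selected terms to be reweighted.

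The closest comparison theorems concern unions of set systems. The union of $k$ systems, with $m$ sets in total on $s$ points, has hereditary discrepancy at most of order $\sqrt{k\ln m\ln s}$ times the largest individual one [12, 13]. An example of Hoffman [11, Proposition 4.11] shows that no factor depending on $k$ alone is possible there. We know of no earlier determination of such a factor for the scheme of [4].

Here we determine it for every possible power rate. For $k\ge1$, let

$$
P_\alpha(k)=\begin{cases}1,&0<\alpha<1/2,\\ \ln(ek),&\alpha=1/2,\\ k^{\alpha-1/2},&1/2<\alpha<1,\\ 2^k,&\alpha=1.\end{cases}\tag{1.1}
$$

Assume that a continuous kernel has scalar error at most $n^{-\alpha}$ for all $n$ and all densities, with nodes in the support of the density, as sampling provides. Then its $k$-component error is at most $C_\alpha P_\alpha(k)n^{-\alpha}$ (Theorem 4.3). Our main result is a matching lower bound, for a suitably constructed kernel and all large $n$ (Theorem 5.3).

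This delimits the possible improvements of [4]. The term $\sqrt{\ln k}$ can be deleted from the Rademacher estimate (Proposition 4.2). If only the scalar rate $n^{-1/2}$ is assumed, however, the larger factor $\ln k$ is necessary. For every $\alpha<1$, the worst-case number of shared nodes grows sublinearly in $k$, while for $\alpha=1$ it grows exponentially.

Several ingredients come from earlier work. The upper bound uses the entropy theorem of Rudelson and Vershynin [14], an iteration between entropy and Gaussian measure in the manner of [15, 16], and the partial coloring argument of Gluskin and Giannopoulos (see [17]). The exponential lower bound uses Bárány's balancing game [18] on a tree, as in Hoffman's example. We average copies of the tree much as in the discrepancy amplification of Li and Nikolov [19]. The main additional difficulty is that the signs may be optimized separately for every component. We remove this freedom by a small perturbation of the kernel that preserves the scalar rate.

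Section 2 fixes the notation and states the cited tools. Section 3 derives a balancing property from the scalar rate. Sections 4 and 5 contain the upper and lower bounds, and Section 6 compares the numbers of nodes.

## 2. Notations and definitions

We write $[s]=\{1,\dots,s\}$. In $\mathbb R^s$, $|\cdot|_p$ is the $\ell_p$ norm, $\mathbf e_i$ are the coordinate vectors, $B$ is the Euclidean unit ball, and $by$ is the coordinatewise product of $b$ and $y$. A vector $\varepsilon\in\{\pm1\}^s$ is *balanced* if $|\sum_i\varepsilon_i|\le1$. Positive constants $c,C$ depend only on their subscripts and may change from line to line.

Let $X\subset\mathbb R^d$ be the closure of a nonempty bounded open set, and let $K:X\times X\to\mathbb R$ be continuous. Set $K^t=K(\cdot,t)$ and $\tau=\max|K|$, and denote by $\|\cdot\|$ the supremum norm on $X$. A probability density $\lambda$ on $X$ and a measurable map $a:X\to[-1,1]^k$ define the components

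$$
f_m=\int_XK^t\,a_m(t)\lambda(t)\,dt,\qquad m\in[k].\tag{2.1}
$$

This is the model of [4], normalized by $\|\lambda\|_1=1$. For compact $Y\subseteq X$, let

$$
E_n(\lambda,a;Y)=\min_{t_i\in Y,\ c_{m,i}=\pm1}\ \max_{m\in[k]}\Big\|f_m-\frac1n\sum_{i=1}^nc_{m,i}K^{t_i}\Big\|.\tag{2.2}
$$

The worst-case errors with nodes in the support, and with unrestricted nodes, are

$$
e_{n,k}(K)=\sup_{\lambda,a}E_n(\lambda,a;\operatorname{supp}\lambda),\qquad e^*_{n,k}(K)=\sup_{\lambda,a}E_n(\lambda,a;X).\tag{2.3}
$$

Clearly $e^*_{n,k}\le e_{n,k}$. We bound $e_{n,k}$ from above and $e^*_{n,k}$ from below.

We say that $K$ has *scalar rate $\alpha$ with constant $M$* if

$$
e_{n,1}(K)\le Mn^{-\alpha}\qquad\text{for all }n\ge1.\tag{2.4}
$$

Concentrating $\lambda$ near a point $t$ with $\|K^t\|=\tau$ and taking $a\equiv1-1/n$ gives $e_{n,1}\ge\tau/n$. Thus (2.4) implies $\tau\le M$, and no nonzero kernel has a scalar rate $\alpha>1$.

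The Rademacher complexity is $\mathcal R_n=n^{-1/2}\,\mathbb E\|\sum_{i\le n}\varepsilon_iK^{t_i}\|$, where the $t_i$ have density $\lambda$, the $\varepsilon_i$ are uniform signs, and all are independent.

**Theorem 2.1** (see [4, Theorem 4.7]). *For all $\lambda,a,n$,*

$$
E_n(\lambda,a;X)\le C\max\{\mathcal R_n+\tau,\ \tau\sqrt{\ln k}\}\,n^{-1/2}.
$$

A class $F$ of real functions *$u$-shatters* a set $S$ if there is $\ell:S\to\mathbb R$ such that, for every $S'\subseteq S$, some $g\in F$ satisfies $g\ge\ell+u$ on $S'$ and $g\le\ell$ on $S\setminus S'$. Let $\operatorname{fat}(F,u)$ be the largest size of such a set.

**Theorem 2.2** (see [14, Theorem 1.3]). *Suppose that $\operatorname{fat}(F,\omega u)\le\frac12\operatorname{fat}(F,u)$ for some $\omega>1$ and all $u>0$. Then, for every finitely supported probability measure $\mu$, a subset of $F$ that is $u$-separated in $\mathcal L_2(\mu)$ has at most $\exp(C_\omega\operatorname{fat}(F,cu))$ elements.*

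Let $\mathcal N(A,L)$ be the least number of translates of $L$ that cover $A$, and let $L^\circ$ be the polar of $L$.

**Theorem 2.3** (see [20]). *Every symmetric convex body $L\subset\mathbb R^s$ satisfies $\ln\mathcal N(B,CL)\le C\ln\mathcal N(L^\circ,B)$.*

**Theorem 2.4** (see [21]). *Given $r$ integrable real functions on a compact interval, there is a $\pm1$-valued step function with at most $r$ sign changes that is orthogonal to all of them.*

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^s$ and $\Phi$ the normal distribution function, so that $\Phi(-r)\le\frac12e^{-r^2/2}$ for $r\ge0$. Gaussian isoperimetry [22] states that $\gamma(A)\ge\Phi(x)$ implies $\gamma(A+rB)\ge\Phi(x+r)$. For closed symmetric convex sets $L,L'$, the classical shift inequalities and Royen's correlation inequality [23] give

$$
e^{-|z|_2^2/2}\gamma(L)\le\gamma(L+z)\le\gamma(L),\qquad\gamma(L\cap L')\ge\gamma(L)\gamma(L').\tag{2.5}
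$$

Finally, for a bounded separable class $U$ of functions and i.i.d. points $t_i$, symmetrization and contraction [22] give

$$
\mathbb E\sup_{g\in U}\Big(\mathbb E|g(t_1)|-\frac1n\sum_{i=1}^n|g(t_i)|\Big)\le\frac2n\,\mathbb E\sup_{g\in U}\sum_{i=1}^n\varepsilon_ig(t_i).\tag{2.6}
$$

## 3. Consequences of a bound for scalar functions

Call a seminorm $p$ on $\mathbb R^s$ *$\alpha$-admissible* if every nonempty $S\subseteq[s]$ supports a vector $y$ with

$$
|y|_1=1,\qquad p(y)\le|S|^{-\alpha}.
$$

This property is preserved by changing the signs of coordinates and by restricting to coordinate subspaces. Applied to singletons, it gives $p(y)\le|y|_1$ for all $y$.

**Lemma 3.1.** *If (2.4) holds with $0<\alpha\le1$ and $M>0$, then for all $t_1,\dots,t_s\in X$ the seminorm $p(y)=\|\sum_iy_iK^{t_i}\|/(6M)$ is $\alpha$-admissible.*

*Proof.* It suffices to treat $S=[s]$. For $s=1$, use $\tau\le M$. If two points coincide, $p$ vanishes on a nonzero vector.

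Otherwise, take $n=\lfloor s/2\rfloor\ge s/3$ and $a\equiv1$, and let $\lambda$ put mass $1/s$ within a small distance $\delta$ of each $t_i$. Move each node of a best approximation from $\operatorname{supp}\lambda$ to the nearest $t_i$. Let $y_i$ be $1/s$ minus the total coefficient now placed at $t_i$. By uniform continuity,

$$
\Big\|\sum_iy_iK^{t_i}\Big\|\le Mn^{-\alpha}+o(1)\qquad(\delta\to0).
$$

At least half of the $t_i$ receive no node, so $|y|_1\ge1/2$. Only finitely many vectors $y$ can occur. Let $\delta\to0$ and normalize. □

The next lemma turns admissibility into a Gaussian estimate. For $0<\alpha<1$, put $Q_\alpha=P_{\max\{\alpha,1/2\}}$.

**Lemma 3.2.** *Let $0<\alpha<1$, and let $p$ be $\alpha$-admissible on $\mathbb R^s$. For every real $\kappa\ge1$,*

$$
\gamma\{p\le C_\alpha Q_\alpha(\kappa)s^{1-\alpha}\}\ge e^{-s/\kappa}.\tag{3.1}
$$

*If $\alpha<1/2$, then also $\int p\,d\gamma\le C_\alpha s^{1-\alpha}$.*

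*Proof.* Replacing $p(y)$ by $\max\{p(y),|y|_1/s\}$ preserves admissibility, so assume that $p$ is a norm. Let $L=\{p\le1\}$, and regard $F=L^\circ$ as a class of functions on $[s]$.

Suppose that $F$ $u$-shatters $S$, and let $y$ be supported on $S$. Choosing the sign pattern of $y$ and its opposite gives $z,z'\in F$ with

$$
u|y|_1\le\langle z-z',y\rangle\le2p(y).
$$

Hence $\operatorname{fat}(F,u)\le w(u):=\lfloor(2/u)^{1/\alpha}\rfloor$. The product class $F'=F\times\prod_{j\ge1}[-j^{-\alpha},j^{-\alpha}]$ then satisfies $w(u)\le\operatorname{fat}(F',u)\le2w(u)$. Since $w(4^\alpha u)\le w(u)/4$, Theorem 2.2 applies to $F'$. With the uniform measure on $[s]$, it yields $\ln\mathcal N(F,u\sqrt s\,B)\le C_\alpha u^{-1/\alpha}$. By Theorem 2.3, there is $A=A(\alpha)$ such that

$$
\ln\mathcal N(B,u\sqrt s\,L)\le(A/u)^{1/\alpha}\qquad(u>0).\tag{3.2}
$$

Suppose that $j\ge4$ and $\rho\ge0$ satisfy

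$$
\gamma(\rho L+\sqrt{2j}\,B)\ge1/2.\tag{3.3}
$$

Apply (3.2) with $u=A(4/j)^\alpha$. The set in (3.3) is then covered by at most $e^{j/4}$ translates of $\rho'L$, where $\rho'=\rho+6A\sqrt s\,j^{1/2-\alpha}$. By (2.5),

$$
\gamma(\rho'L)\ge\tfrac12e^{-j/4}\ge e^{-j/2}\ge\Phi(-\sqrt j).
$$

By isoperimetry, (3.3) therefore holds for the pair $(\rho',j/2)$.

Markov's inequality gives (3.3) for $\rho=0$ and $j=4s$. After $l$ iterations, where $2\le2^l\le2s$, we obtain

$$
\gamma(\rho_lL)\ge e^{-4s/2^l},\qquad\rho_l\le12As^{1-\alpha}\sum_{i=0}^{l-1}2^{i(\alpha-1/2)}\le C_\alpha P_\alpha(2^l)s^{1-\alpha}.\tag{3.4}
$$

If $\kappa\le s/4$, the choice $4\kappa\le2^l<8\kappa$ proves (3.1).

Next take $s<2^l\le2s$, so that $\gamma(\rho_lL)\ge e^{-4}\ge\Phi(-3)$. As $B\subseteq\sqrt s\,L$, isoperimetry gives

$$
\gamma\{p>C_\alpha P_\alpha(2s)s^{1-\alpha}+(3+r)\sqrt s\}\le\tfrac12e^{-r^2/2}\qquad(r\ge0).\tag{3.5}
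$$

For $\alpha<1/2$, integration proves the bound on $\int p\,d\gamma$.

It remains to prove (3.1) for $\kappa>s/4$. Choose $r$ with $e^{-r^2/2}=\min\{1,s/\kappa\}$. Since $1-x/2\ge e^{-x}$ on $[0,1]$, the complement of the event in (3.5) has measure at least $e^{-s/\kappa}$. We have $P_\alpha(2s)\le C_\alpha Q_\alpha(\kappa)$ and $3+r\le C\ln(e\kappa)$. For $\alpha>1/2$, we also have $3+r\le C_\alpha(\kappa/s)^{\alpha-1/2}$. In all cases, the threshold in (3.5) is at most $C_\alpha Q_\alpha(\kappa)s^{1-\alpha}$. □

**Proposition 3.3.** *Let $0<\alpha<1$, and let $p_1,\dots,p_k$ be $\alpha$-admissible on $\mathbb R^s$. There is a balanced $\varepsilon\in\{\pm1\}^s$ such that*

$$
\max_mp_m(\varepsilon)\le C_\alpha Q_\alpha(k)s^{1-\alpha}.
$$

*Proof.* Add the admissible seminorm $p_0(y)=|\sum_iy_i|$. By Lemma 3.2 with $\kappa=10(k+1)$ and the correlation inequality, the set

$$
L=\bigcap_{m=0}^k\{p_m\le C_\alpha Q_\alpha(k)s^{1-\alpha}\}
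$$

has $\gamma(L)\ge e^{-s/10}$. By (2.5),

$$
\sum_{\varepsilon\in\{\pm1\}^s}\gamma(L+\varepsilon)\ge2^se^{-0.6s}>e^{0.09s}.
$$

So some point belongs to more than $e^{0.09s}$ of these translates. A Hamming ball of radius $s/100$ has at most $e^{0.06s}$ elements. Thus two of the corresponding sign vectors $\varepsilon',\varepsilon''$ differ in more than $s/100$ positions, and $(\varepsilon'-\varepsilon'')/2\in L$.

Keep the nonzero coordinates of this vector and repeat the argument on the remaining ones. The bounds form a geometric series, because $\alpha<1$. This gives a full sign vector satisfying the required bound for $p_0,\dots,p_k$. Reversing at most $p_0(\varepsilon)/2$ signs makes it balanced, and each reversal changes every $p_m$ by at most $2$. □

## 4. Upper bounds for vector-valued functions

We first record the usual halving argument of discrepancy theory (cf. [11]).

**Lemma 4.1.** *Let $0<\alpha\le1$. Suppose that for all $s$, all $t_1,\dots,t_s\in X$, and all signs $b_{m,i}$, there is a balanced $\varepsilon$ with*

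$$
\max_{m\in[k]}\Big\|\sum_{i=1}^s\varepsilon_ib_{m,i}K^{t_i}\Big\|\le\Lambda s^{1-\alpha}.
$$

*Then $e_{n,k}(K)\le\Lambda n^{-\alpha}/(2^\alpha-1)$ for all $n$.*

*Proof.* Sample $2^Jn$ independent nodes from $\lambda$, with random signs $b_{m,i}$ of conditional mean $a_m(t_i)$. By the law of large numbers in $\mathcal C(X)$, the resulting averages converge to the $f_m$ as $J\to\infty$.

When an even number $s$ of nodes remain, retain those with $\varepsilon_i=1$. Exactly half are retained, and each average changes by at most $\Lambda s^{-\alpha}$. Sum over $s=2^Jn,\dots,2n$ and let $J\to\infty$. □

The following estimate removes $k$ from Theorem 2.1. Its use of (2.6) is familiar from the approximation of zonoids [9].

**Proposition 4.2.** *For all $\lambda,a,n,k$, one has $E_n(\lambda,a;\operatorname{supp}\lambda)\le4\mathcal R_n/\sqrt n$.*

*Proof.* Sample $t_1,\dots,t_n$ from $\lambda$, and let $Z=\{n^{-1}\sum_iu_iK^{t_i}:|u|_\infty\le1\}$. Let $U$ consist of the functions $g(t)=\nu(K^t)$, with $\nu$ in the unit ball of $\mathcal C(X)^*$. By the Hahn–Banach theorem, every component satisfies

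$$
\operatorname{dist}(f_m,Z)\le\Delta:=\sup_{g\in U}\Big(\int|g|\lambda-\frac1n\sum_i|g(t_i)|\Big).
$$

By (2.6), $\mathbb E\Delta\le2\mathcal R_n/\sqrt n$.

Given $u\in[-1,1]^n$, choose independent signs $c_i$ with means $u_i$. Symmetrization and contraction give

$$
\mathbb E_c\Big\|\frac1n\sum_i(c_i-u_i)K^{t_i}\Big\|\le\Delta':=\frac2n\,\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_iK^{t_i}\Big\|.
$$

So each component has an approximant with error at most $\Delta+\Delta'$. This quantity depends on the nodes but not on $m$, and its mean is at most $4\mathcal R_n/\sqrt n$. □

**Theorem 4.3.** *If $K$ has scalar rate $\alpha\in(0,1]$ with constant $M$, then*

$$
e_{n,k}(K)\le C_\alpha MP_\alpha(k)\,n^{-\alpha}\qquad\text{for all }n,k\ge1.\tag{4.1}
$$

*Proof.* Let $\alpha<1/2$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Lemmas 3.1 and 3.2 therefore give $\sqrt n\,\mathcal R_n\le C_\alpha Mn^{1-\alpha}$, and Proposition 4.2 applies.

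Let $1/2\le\alpha<1$. With $p$ as in Lemma 3.1, apply Proposition 3.3 to the seminorms $y\mapsto p(b_my)$, and then use Lemma 4.1.

Let $\alpha=1$. For $\sigma\in\{\pm1\}^k$, put

$$
\lambda_\sigma=\lambda\prod_{m=1}^k\frac{1+\sigma_ma_m}{2},\qquad w_\sigma=\int\lambda_\sigma,\qquad g_\sigma=\int K^t\lambda_\sigma(t)\,dt.
$$

Then $\sum_\sigma w_\sigma=1$ and $f_m=\sum_\sigma\sigma_mg_\sigma$. Choose nonnegative integers $n_\sigma$ with sum $n$ and $|n_\sigma-nw_\sigma|<1$. If $n_\sigma>0$, apply (2.4) to $\lambda_\sigma/w_\sigma$ with $n_\sigma$ nodes. In all cases we obtain

$$
\Big\|g_\sigma-\frac1n\sum_{i=1}^{n_\sigma}c_{\sigma,i}K^{t_{\sigma,i}}\Big\|\le\frac{\tau+M}{n}\le\frac{2M}{n}.
$$

In component $m$, give the node $t_{\sigma,i}$ the sign $\sigma_mc_{\sigma,i}$. The total error is at most $2^{k+1}M/n$. □

## 5. Lower bounds for vector-valued functions

We begin with a form of Bárány's lower bound for balancing games [18]. We need odd multipliers and a bound on the sum over all coordinates, so a proof is included.

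Let $V=\{v\in\{\pm1\}^k:v_1=1\}$, and let $W_D$ be the set of nonempty words over $V$ of length at most $D$. Write $u\preceq w$ if $u$ is a nonempty prefix of $w$, possibly equal to $w$. Let $v(u)$ be the last letter of $u$.

**Lemma 5.1.** *There is $D=D(k)$ such that, for all odd integers $(y_u)_{u\in W_D}$, the vectors $z(w)=\sum_{u\preceq w}y_uv(u)$ satisfy*

$$
\sum_{m=1}^k\max_{w\in W_D}|z_m(w)|\ge k2^{k-2}.\tag{5.1}
$$

*Proof.* Suppose that (5.1) can fail for every $D$. The labels in these counterexamples are bounded by $k2^{k-1}$. By König's lemma, there is an odd labeling of all finite words for which $Z=\{z(w)\}$ is finite and $\sum_m\max_{z\in Z}|z_m|<k2^{k-2}$.

Fix $m$, put $\xi=(1,2,\dots,2^{k-1})$, and let $\Pi$ be the convex hull of the planar points $(z_m,\langle\xi,z\rangle)$, $z\in Z$. The $2^{k-1}$ numbers $\sigma_v=\langle\xi,v\rangle/v_m$, $v\in V$, are distinct.

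The functional $z\mapsto\langle\xi,z\rangle-\sigma_vz_m$ vanishes at $v$. If it is maximized over $Z$ at $z(w)$, it is also maximized at $z(wv)=z(w)+y_{wv}v$. Hence the upper boundary of $\Pi$ has an edge of slope $\sigma_v$ whose horizontal projection has length at least one. These projections have disjoint interiors. So the horizontal width of $\Pi$ is at least $2^{k-1}$, and $\max_Z|z_m|\ge2^{k-2}$. Summing over $m$ gives a contradiction. □

We next build seminorms that are easy to balance, but hard to balance simultaneously under $k$ prescribed changes of signs.

**Lemma 5.2.** *For $0<\alpha\le1$ and $k\ge1$, there is a positive integer $N=N(\alpha,k)$ with the following property. For every integer $q\ge k$, there are a set $I$ of size $qN$, vectors $b_1,\dots,b_k\in\{\pm1\}^I$, and a finite symmetric set $H\subset\mathbb R^I$ such that, with $p(y)=\max_{h\in H}\langle h,y\rangle$, the following hold.*

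*(a) Every $h\in H$ satisfies $|h|_\infty\le C_\alpha q^{-\alpha}$.*

*(b) If all coordinates of $y$ are odd integers, then $\max_mp(b_my)\ge c_\alpha P_\alpha(k)|I|^{1-\alpha}$.*

*(c) For all $i_1,\dots,i_s\in I$ and $\theta_1,\dots,\theta_s\in[-1,1]$, there is a balanced $\varepsilon$ such that $y=\sum_l\varepsilon_l\theta_l\mathbf e_{i_l}$ satisfies*

$$
p(y)\le C_\alpha s^{1-\alpha},\qquad|y|_\infty+\max_m|\langle b_m,y\rangle|\le C_\alpha ks^{1-\alpha}.
$$

*Proof for $\alpha<1$.* Let $N=2^J$ be the largest power of two not exceeding $\max\{1,k/32\}$, so that $N>k/64$. There exist $v_1,\dots,v_k\in\{\pm1\}^N$ with

$$
\frac1k\sum_{m=1}^k|\langle v_m,y\rangle|\ge\frac15|y|_2\qquad(y\in\mathbb R^N).\tag{5.2}
$$

This is trivial for $N=1$. Otherwise choose the $v_m$ independently and uniformly. For unit vectors $y$, Khintchine's inequality gives $\mathbb E|\langle v_1,y\rangle|\ge1/\sqrt3$. For the corresponding class of linear functionals, the right side of (2.6) is at most $2\sqrt{N/k}\le2/\sqrt{32}$. Since $1/\sqrt3-2/\sqrt{32}>1/5$, some choice satisfies (5.2).

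Let $I=[qN]$, and let $b_m$ consist of $q$ consecutive copies of $v_m$. For $0\le j\le J$, let $\mathcal D_j$ be the partition of $I$ into $r_j=|I|2^{-j}$ intervals of length $2^j$. Define

$$
p(y)=\sum_{j=0}^Jr_j^{-\alpha}\sum_{R\in\mathcal D_j}\Big|\sum_{i\in R}y_i\Big|.\tag{5.3}
$$

Choosing a sign for each absolute value produces $H$, a discrete analogue of a Hölder ball. As $r_J=q$, (a) follows.

For (b), apply (5.2) to the restriction of $y$ to each interval $R$. This gives

$$
\frac1k\sum_mp(b_my)\ge\frac15\sum_{j=0}^Jr_j^{1-\alpha}2^{j/2}=\frac{|I|^{1-\alpha}}5\sum_{j=0}^J2^{j(\alpha-1/2)}\ge c_\alpha P_\alpha(k)|I|^{1-\alpha}.
$$

For (c), let $Tx=\sum_lx_l\theta_l\mathbf e_{i_l}$, so that $|Tx|_1\le|x|_1$. By Proposition 3.3, it suffices to show that the following three seminorms are admissible. Fix $S\subseteq[s]$ of size $r$, and consider vectors $x$ supported on $S$ with $|x|_1=1$.

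(i) The seminorm $p(Tx)/C_\alpha$. The partitions with $r_j\le r/2$ contain fewer than $r$ intervals altogether, so some $x$ annihilates all their terms in (5.3). The other partitions contribute at most $\sum_{r_j>r/2}r_j^{-\alpha}\le C_\alpha r^{-\alpha}$.

(ii) The seminorm $k^{-1}\max_m|\langle b_m,Tx\rangle|$. If $r>k$, it vanishes for some $x$. Otherwise it is at most $1/k\le r^{-\alpha}$.

(iii) The seminorm $|Tx|_\infty$. If two of the $i_l$, $l\in S$, coincide, it vanishes for some $x$. Otherwise it is at most $1/r$ when $x$ is constant on $S$.

*Proof for $\alpha=1$.* Take $D$ from Lemma 5.1. Set $N=|W_D|$, $I=[q]\times W_D$, $b_m(j,u)=v(u)_m$, and

$$
p(y)=\frac1q\sum_{j=1}^q\max_{w\in W_D}\Big|\sum_{u\preceq w}y_{j,u}\Big|.\tag{5.4}
$$

We call the inner sums *path sums*. Choosing a word and a sign in each of the $q$ copies produces $H$, with $|h|_\infty\le1/q$. This is (a). Averaging over $m$ and applying Lemma 5.1 to each copy gives $\max_mp(b_my)\ge2^{k-2}$, which is (b).

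For (c), write $i_l=(j_l,u_l)$. Order the indices by $j_l$, and within each copy by nondecreasing length of $u_l$. We first choose signs $\varepsilon^0_l$ successively so that

$$
S_l:=\sum_{l'\le l,\ j_{l'}=j_l,\ u_{l'}\preceq u_l}\varepsilon^0_{l'}\theta_{l'}\in[-1,1].
$$

The prefixes of a word are totally ordered by length. Therefore the terms with $l'<l$, if there are any, add up to $S_{l^*}$, where $l^*$ is the last of their indices. A suitable choice of $\varepsilon_l^0$ thus keeps the sum in $[-1,1]$.

For the same reason, for fixed $(j,w)$, every nonempty initial partial sum of the terms $\varepsilon^0_l\theta_l$ with $j_l=j$ and $u_l\preceq w$ is one of the $S_l$. Consequently, any run of consecutive indices contributes at most $2$ in absolute value to any path sum.

Apply Theorem 2.4 to the $k+1$ step functions on $[0,s]$ whose values on $(l-1,l)$ are $\varepsilon_l^0$ and $\varepsilon_l^0\theta_lb_m(i_l)$, $m\in[k]$. Let $\chi_l$ be the value of the resulting sign function immediately to the right of $l-1$, and put $\varepsilon_l=\chi_l\varepsilon^0_l$. This rounding affects at most $k+1$ unit intervals, so

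$$
\Big|\sum_l\varepsilon_l\Big|\le2(k+1),\qquad|\langle b_m,y\rangle|\le2(k+1).
$$

The sequence $(\chi_l)$ changes sign at most $k+1$ times. Cutting it there and between the copies produces at most $q+k+1$ runs, with at most $k+2$ in any one copy. Hence

$$
p(y)\le\frac{2(q+k+1)}q\le6,\qquad|y|_\infty\le4(k+2).
$$

The second bound holds because each coordinate is a path sum or a difference of two path sums. Finally, reverse at most $k+1$ signs to make $\varepsilon$ balanced. This changes $y$ by at most $2(k+1)$ in the $\ell_1$ norm, and therefore changes $p(y)$ by at most $2(k+1)/q\le4$. □

Property (b) refers to the prescribed signs $b_m$, whereas the signs in (2.2) are free. To pass from one to the other, we add a small multiple $\eta b_m$ to each $h$. When $|h|_\infty\le\eta$, we have

$$
|\eta b_m(i)+h(i)|=\eta+b_m(i)h(i),\tag{5.5}
$$

so no choice of sign gives a larger contribution than $b_m(i)$ does.

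**Theorem 5.3.** *For every $\alpha\in(0,1]$, there is a continuous kernel $K_\alpha$ on $[0,1]^2$ such that $e_{n,1}(K_\alpha)\le n^{-\alpha}$ for all $n$, and*

$$
e^*_{n,k}(K_\alpha)\ge c_\alpha P_\alpha(k)\,n^{-\alpha}\qquad\text{for all }k\ge1\text{ and }n\ge n_0(\alpha,k).\tag{5.6}
$$

*If $\alpha>1/2$, the kernel is symmetric and positive semidefinite.*

*Proof. Step 1: finite matrices.* Fix $k$ and an even integer $q\ge q_0$, where $q_0=q_0(\alpha,k)\ge k$ will be sufficiently large. Take $I,b_m,H$ from Lemma 5.2. Put $\Omega=[k]\times H$ and $\eta=q^{-\beta}$, where $\beta=\alpha/2$ if $\alpha\le1/2$, and $\beta=(2\alpha-1)/4$ otherwise. In $\mathbb R^k\times\mathbb R^I$, define

$$
\varphi_i=\sqrt{2\eta}\,\big((b_m(i))_{m\in[k]},\ \mathbf e_i\big)\quad(i\in I),\qquad\varphi_{(m,h)}=\frac{(\eta\mathbf e_m,\ h)}{\sqrt{2\eta}}\quad((m,h)\in\Omega).
$$

Their Gram matrix $G$ has the entries

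$$
\begin{aligned}
G((m,h),i)&=\eta b_m(i)+h(i),\\
G(i',i)&=2\eta\Big(\sum_mb_m(i')b_m(i)+\mathbf 1_{i'=i}\Big),\\
G((m',h'),(m,h))&=\frac\eta2\mathbf 1_{m'=m}+\frac{\langle h',h\rangle}{2\eta}.
\end{aligned}\tag{5.7}
$$

If $\alpha\le1/2$, replace all entries outside $\Omega\times I$ by zero.

By (a), $|h|_\infty\le C_\alpha\eta^2$ when $\alpha\le1/2$, and $|h|_2\le C_{\alpha,k}\eta^2$ when $\alpha>1/2$. For large $q_0$ we therefore have

$$
k^2\eta\le1,\qquad|h|_\infty\le\eta\quad(h\in H),\qquad|G(r,r')|\le\eta\quad(r,r'\in\Omega).\tag{5.8}
$$

All entries of $G$ are then bounded by $4k\eta\le4q^{-\beta/2}$.

*Step 2: balancing the columns.* Take any $s$ columns of $G$, with repetitions allowed, and multiply them by numbers $\theta_l\in[-1,1]$. We claim that some balanced signed sum of them has all entries bounded by $C_\alpha s^{1-\alpha}$.

Balanced sign vectors on disjoint groups of indices can be combined into a balanced vector by reversing entire groups. So the columns indexed by $I$ and by $\Omega$ may be treated separately.

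For columns indexed by $I$, take the signs and the vector $y$ from (c). The nonzero entries of the sum have the form

$$
\eta\langle b_m,y\rangle+\langle h,y\rangle\qquad\text{or}\qquad2\eta\Big(\sum_mb_m(i')\langle b_m,y\rangle+y_{i'}\Big).
$$

Both are bounded by $C_\alpha s^{1-\alpha}$, since $k^2\eta\le1$.

Columns indexed by $\Omega$ vanish unless $\alpha>1/2$. In that case, split them into $k$ groups according to $m$, and consider one group, with columns $(m,h_l)$. Sort its numbers $\theta_l$, pair consecutive terms, and require opposite signs within each pair. An unpaired term receives either sign. Every such choice is balanced and satisfies $|\sum_l\varepsilon_l\theta_l|\le3$.

It remains to orient the pairs so that $z=\sum_l\varepsilon_l\theta_lh_l$ is small. Let $d_j$ be the difference of the two vectors $\theta_lh_l$ in pair $j$. A vertex of the polytope $\{x:|x|_\infty\le1,\ \sum_jx_jd_j=0\}$ has at most $\min\{s,|I|\}$ coordinates different from $\pm1$. Round these independently to signs, preserving their means. By (a), Hoeffding's inequality, and a union bound over $I$, some outcome satisfies

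$$
|z|_\infty\le C_\alpha q^{-\alpha}\sqrt{\min\{s,|I|\}\ln(2|I|)}\le C_{\alpha,k}\,q^{-1/2}\sqrt{\ln q}\ s^{1-\alpha}.
$$

Here we used $\min\{s,|I|\}^{1/2}\le s^{1-\alpha}|I|^{\alpha-1/2}$.

Every $h'\in H$ has $|h'|_1\le C_{\alpha,k}q^{1-\alpha}$. Also, $q^{1/2-\alpha}=\eta^2$ and $q^{-1/2}\le\eta$. By (5.7), each entry of the sum for this group is bounded by

$$
3\eta+|z|_\infty+\max_{h'\in H}\frac{|h'|_1|z|_\infty}{2\eta}\le C_{\alpha,k}\,\eta\sqrt{\ln q}\ s^{1-\alpha}\le\frac{s^{1-\alpha}}k,
$$

provided $q_0$ is large enough. Summing over the $k$ groups proves the claim, with a constant independent of $k$ and $q$.

*Step 3: one kernel.* Consider all the matrices $G^{k,q}$ just constructed, with their index sets regarded as disjoint. To each of the countably many indices $r$, assign a continuous function $\psi_r:[0,1]\to[0,1]$ that equals one on a nondegenerate interval $\Delta_r$. Choose these functions with pairwise disjoint supports, and set

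$$
K(x,t)=\sum_{k,q}\ \sum_{r,r'}G^{k,q}(r,r')\,\psi_r(x)\psi_{r'}(t).\tag{5.9}
$$

At each point, at most one term is nonzero. The entries of $G^{k,q}$ are bounded by $4q^{-\beta/2}$, and only finitely many pairs $(k,q)$ have $q$ below a given bound. So the series converges uniformly, and $K$ is continuous. For $\alpha>1/2$, it is a sum of symmetric positive-semidefinite kernels.

Given signed units $\pm K^{t_1},\dots,\pm K^{t_s}$, group them according to the matrix to which $t_l$ belongs. Points at which every $\psi_r$ vanishes form one more group. Different groups produce functions of $x$ that are nonzero on disjoint sets. Step 2 thus verifies the hypothesis of Lemma 4.1 for one component, and

$$
e_{n,1}(K)\le C_\alpha n^{-\alpha}\qquad(n\ge1).\tag{5.10}
$$

*Step 4: the lower bound.* Fix $k$ and $n\ge(q_0+2)N$, and let $q$ be the largest even integer with $qN\le2n$. Then $q\ge q_0$, and the set $I$ of the matrix $G^{k,q}$ has even size between $n$ and $2n$. Choose positive odd integers $o_i$, $i\in I$, with sum $2n$. Let $\lambda$ give mass $o_i/(2n)$ to $\Delta_i$, and let $a_m=b_m(i)$ on $\Delta_i$.

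Consider arbitrary nodes $t_1,\dots,t_n\in[0,1]$ and arbitrary coefficients with $|c_{m,l}|\le1$. Let $n_i$ be the number of nodes at which $\psi_i>0$. For $(m,h)\in\Omega$ and $x\in\Delta_{(m,h)}$,

$$
nf_m(x)=n\eta+\frac12\sum_{i\in I}o_ib_m(i)h(i).
$$

By (5.5), a node counted by $n_i$ satisfies $|K(x,t_l)|\le\eta+b_m(i)h(i)$. By (5.8) and (5.9), every other node satisfies $|K(x,t_l)|\le\eta$. Therefore

$$
f_m(x)-\frac1n\sum_{l=1}^nc_{m,l}K(x,t_l)\ge\frac1{2n}\langle h,b_my\rangle,\qquad y_i=o_i-2n_i.\tag{5.11}
$$

All coordinates of $y$ are odd. Because the nodes are shared, $y$ does not depend on $m$. Maximizing (5.11) over $(m,h)$ and using (b), we obtain

$$
E_n(\lambda,a;[0,1])\ge\frac{c_\alpha P_\alpha(k)|I|^{1-\alpha}}{2n}\ge\frac{c_\alpha}2P_\alpha(k)n^{-\alpha}.
$$

Dividing $K$ by the constant in (5.10) gives $K_\alpha$. □

*Remark 5.4.* The lower bound holds for all real coefficients in $[-1,1]$, but it uses the weight $1/n$ prescribed in [4]. It makes no claim about schemes with larger or freely chosen weights, or about particular kernels such as the Gaussian. For $\alpha=1$, the proof gives no explicit value of $n_0$.

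## 6. Comparison between componentwise and simultaneous approximation

If $K$ has scalar rate $\alpha$ with constant one, componentwise approximation reaches accuracy $\delta$ with at most $k\lceil\delta^{-1/\alpha}\rceil$ nodes. The corresponding count for shared nodes is as follows.

**Corollary 6.1.** *Let $K$ have scalar rate $\alpha\in(0,1]$ with constant one, and let $0<\delta\le1$. Then all $k$-component functions (2.1) can be approximated within $\delta$ using at most $C_\alpha(P_\alpha(k)/\delta)^{1/\alpha}$ shared nodes. Conversely, for every $k$ and all sufficiently small $\delta$, depending on $\alpha$ and $k$, the inequality $e^*_{n,k}(K_\alpha)\le\delta$ forces $n\ge c_\alpha(P_\alpha(k)/\delta)^{1/\alpha}$.*

*Proof.* The first statement follows from Theorem 4.3. Repeating each node $n_0$ times shows that $e^*_{n,k}(K_\alpha)\ge e^*_{nn_0,k}(K_\alpha)>0$. Hence a sufficiently small $\delta$ excludes every $n<n_0$, and (5.6) gives the second statement. □

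Thus the factor $k$ in the componentwise count is replaced by the following sharp worst-case orders.

| Scalar exponent | Factor in the error | Factor in the number of nodes |
|---|---|---|
| $0<\alpha<1/2$ | $1$ | $1$ |
| $\alpha=1/2$ | $\ln(ek)$ | $\ln^2(ek)$ |
| $1/2<\alpha<1$ | $k^{\alpha-1/2}$ | $k^{1-1/(2\alpha)}$ |
| $\alpha=1$ | $2^k$ | $2^k$ |

For symmetric positive-semidefinite kernels, only the second row changes. Indeed, the reproducing property gives $\|g\|\le\sqrt\tau\,\|g\|_K$, where $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space. Moreover, $\mathbb E\|\sum_i\varepsilon_iK^{t_i}\|_K^2\le n\tau$. Hence $\mathcal R_n\le\tau\le M$, and Proposition 4.2 gives a bounded factor at $\alpha=1/2$.

In particular, $K_1$ has bounded Rademacher complexity, so the estimates of [4] favor sharing its nodes when $k$ is large. Yet for small $\delta$ it requires order $2^k/\delta$ shared nodes, against at most order $k/\delta$ separate ones. The upper bounds of [4] remain valid, but their comparison does not extend to the numbers of nodes actually needed.

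*Remark 6.2.* The support condition in (2.4) cannot be dropped. Let $t\mapsto K^t$ be a continuous map of $[0,1]$ onto the unit ball of a two-dimensional subspace of $\mathcal C[0,1]$. Every scalar function (2.1) is then a single unit, so $e^*_{n,1}=0$ for all $n$. Two linearly independent components cannot be represented with one node, so $e^*_{1,2}>0$. Rescaling $K$ shows that no bound of the form (4.1) follows from an assumption on $e^*_{n,1}$ alone.
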